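# A Single Load-Dependent Price for Balancing Ride-Hailing Electric Fleets with Private, Bounded Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An authority that prices electricity for competing ride-hailing fleets rarely knows their energy needs, their revenues, or the stations their vehicles can reach. Maljkovic, Nilsson and Geroliminis attain the authority's optimal station loads with company-specific pricing policies built from the exact cost parameters of the companies. We keep their model of divisible fleets and a strictly convex quadratic objective. We show that one price, common to all companies and stations and depending only on the total loads, makes the Nash equilibria coincide with the optimal allocations. Besides the total number of vehicles, the authority needs only bounds on fleet sizes, energy demands and marginal costs, and a finite set containing the edge directions of the private feasible polytopes. For exact reachability constraints and diagonal weights, the price is an explicit function of a Gini index.

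We also prove three converse results for policies that must work in all such markets. For a positive target, no nonnegative policy works if the set of directions is infinite. Near a target whose loads exceed the minimum fleet size, our construction gives the pointwise lowest single price above a given floor. With at least three equally weighted stations and a uniform target, prices that have a positive floor and depend only on total loads must become exponential in the ratio of the total to the minimum fleet size. A company-specific version of our policy avoids this growth.

## I. Introduction

As ride-hailing fleets become electric, a few operators will decide where hundreds of vehicles charge at once. They prefer stations in profitable districts, while a city or a grid operator wants the vehicles spread in a prescribed way. Prices can reconcile these interests, but their effect depends on battery levels, positions and revenues that the operators have reason to keep private.

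Maljkovic, Nilsson and Geroliminis [1] model this conflict as a reverse Stackelberg game, in which the authority announces prices as functions of the companies' decisions. Their main result [1, Theorems 2 and 3] gives policies under which equilibrium play minimizes the authority's objective. The policies cancel each company's own costs, so they require its exact energy demand and revenue parameters. They also charge competitors different prices at the same station. The authors analyze the loss caused by estimation errors and leave fairness open. This paper removes both drawbacks.

Several lines of work address parts of the problem. Fixed common prices for the same market are studied in [2], [3]. They are found by local optimization with the companies' cooperation, by bandit learning, or by mixed-integer programming under full information. General conditions for enforcing loads with fixed, instance-dependent prices appear in [4]. Adaptive incentive design [5]–[7] treats unknown costs through repeated play and reaches the optimum in the limit. For example, [6] uses individual incentives in strongly monotone games with an interior optimum. The closest one-shot result we know is that of Brown and Marden [8]. Their tolls for nonatomic routing need no knowledge of the users' price sensitivities and approach the optimum as the tolls grow without bound.

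Charging everyone for an aggregate deviation is an idea of Holmström [9] and Segerson [10], and obtaining exactness from a kink is the principle of exact penalties [11]. Here the optimal loads themselves depend on private constraints, so the authority cannot simply put a kink at the optimum. Badly placed kinks create inefficient equilibria, and the price is multiplied by an unknown energy demand. We resolve these difficulties by pricing the *length of the longest improving path* from the current loads. This length is finite by a theorem of Güntürk and Thao [12] on products of projections.

The contributions are as follows.

- A single price implements the optimum exactly, for all private data within known bounds and all feasible polytopes with edge directions in a known finite set (Theorem 1). This covers the model of [1], larger admissible sets, nonconvex private costs and nondiagonal weights.
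- Over this class of markets, and under the conditions on the target stated in Section IV, finitely many directions are necessary (Theorem 2) and our construction gives the lowest single price near the target (Theorem 3).
- With at least three equally weighted stations and a uniform target, there is an exponential gap between the price ranges needed by anonymous and by company-specific policies (Theorem 4).

We also correct the uniqueness claim of [1, Theorem 2]. The equilibrium loads are unique, but their division among companies need not be.

Section II states the model. Section III constructs the policies, and Section IV proves the converse results. Section V works through an example, and Section VI concludes.

### A. Notation

There are $m\ge2$ stations, and $\mathbf e_j$ is the $j$-th unit vector of $\mathbb R^m$. Let

$$\Delta(s)=\{y\in\mathbb R^m_+:\mathbf 1^Ty=s\},\qquad \mathcal H=\{u\in\mathbb R^m:\mathbf 1^Tu=0\}.$$

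For $u\in\mathcal H$, the norm $\ell(u)=\frac12\|u\|_1$ counts the vehicles moved by $u$. A *direction set* is a nonempty set $\mathcal E\subset\mathcal H$ with $\mathcal E=-\mathcal E$ and $\ell(e)=1$ for all $e\in\mathcal E$. The basic example is $\mathcal E_0=\{\mathbf e_k-\mathbf e_j:j\ne k\}$. Every $u\in\mathcal H$ is a nonnegative combination of elements of $\mathcal E_0$ with total weight $\ell(u)$.

## II. System model

Company $i\in\mathcal C$ has $N_i$ vehicles to charge and chooses a continuous allocation $y^i\in\mathcal Y_i\subseteq\Delta(N_i)$. In the notation of [1], $y^i=N_ix^i$. We write $N=\sum_iN_i$, $\mathcal Y=\prod_i\mathcal Y_i$, $\sigma=\sum_iy^i$ and $\sigma^{-i}=\sigma-y^i$.

### A. Central authority's objective

The authority minimizes

$$J_G(\sigma)=\tfrac12\sigma^TA_G\sigma+b_G^T\sigma,$$

where $A_G$ is symmetric and positive definite. Throughout, $\langle u,v\rangle=u^TA_Gv$ and $\|u\|^2=\langle u,u\rangle$. The *target* $\hat N$ is the minimizer of $J_G$ on the hyperplane $\mathbf 1^T\sigma=N$. On that hyperplane,

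$$J_G(\sigma)=J_G(\hat N)+\tfrac12\|\sigma-\hat N\|^2 .$$

The target need not be attainable. Let $\mathcal Y^*$ be the set of minimizers of $J_G$ over $\mathcal Y$. When $\mathcal Y$ is convex, strict convexity gives all of them the same load vector $\sigma^*$.

### B. Company's objective

Company $i$ minimizes

$$J^i(y)=C^i(y)+\sum_{j=1}^m d^i_j\,y^i_j\,p^i_j(y).$$

Here $d^i_j$ is its energy demand per vehicle at station $j$, $p^i_j$ is its unit price, and $C^i$ collects all other costs. In [1], $D_i=N_i\operatorname{diag}(d^i)$ and

$$C^i(y)=(y^i)^TQ(\sigma-M)+f_i^Ty^i/N_i, \tag{1}$$

with queuing weights $Q$, capacities $M$ and negative expected revenue $f_i$.

### C. Problem formulation

The public data are $J_G$, $N$, a direction set $\mathcal E$, and bounds $0<\nu\le N$, $0<\underline d<\overline d$ and $L>0$.

**Definition 1 (Markets).** The class $\Theta(\mathcal E)$ consists of all markets with total fleet size $N$ in which, for every company $i$:

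- $N_i\ge\nu$ and $d^i\in[\underline d,\overline d]^m$;
- $C^i$ is defined on $\prod_k\Delta(N_k)$ and is $L_i$-Lipschitz in $y^i$ with respect to $\ell$, for some $L_i<L$;
- $\mathcal Y_i$ is a nonempty polytope, each edge of which is parallel to an element of $\mathcal E$.

Fleet sizes need not be integers, and $\mathcal Y_i$ may be a single point.

**Definition 2 (Policies).** A policy is *blind* if the functions $p^i_j$ do not depend on any $C^k$, $d^k$ or $\mathcal Y_k$. It is *anonymous* if $p^i_j(y)=p_j(\sigma)$, and *flat* if $p^i_j(y)=p(\sigma)$, for functions determined by the public data.

**Definition 3 (Implementation).** A profile $y\in\mathcal Y$ is an $\varepsilon$-Nash equilibrium if no company can lower its cost by more than $\varepsilon$ on its own. For $\varepsilon=0$ it is a Nash equilibrium. A blind policy *implements the optimum* if, in every market of $\Theta(\mathcal E)$, the set of Nash equilibria equals $\mathcal Y^*$. It *weakly implements the optimum* if every such market has at least one Nash equilibrium in $\mathcal Y^*$.

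Our policies have the stronger property, and our converse results assume only the weaker one.

## III. Upper-level control – pricing mechanism

We first check that Definition 1 covers the charging problem. We then construct a measure of imbalance and turn it into a price.

### A. Admissible continuous allocation vectors

Let $\mathcal F^i_j$ be the set of vehicles of company $i$ that can reach station $j$, and suppose every vehicle can reach some station. The admissible set of [1, Proposition 1], which we call $\mathcal Y_i^{\rm in}$, consists of the $y^i\in\Delta(N_i)$ satisfying

$$\sum_{j\in S}y^i_j\le\max\Big\{0,\Big|\bigcup_{j\in S}\mathcal F^i_j\Big|-|S|\Big\} \tag{2}$$

for all proper subsets $S$ of stations. We also consider the exact set

$$\mathcal Y_i^{\rm ex}=\sum_{v}\operatorname{conv}\{\mathbf e_j:v\in\mathcal F^i_j\},$$

where the Minkowski sum runs over the company's vehicles. The following facts are standard.

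**Proposition 1.**

(a) The edges of $\mathcal Y_i^{\rm in}$ are parallel to elements of a finite direction set $\mathcal E_1$ that depends only on $m$. The edges of $\mathcal Y_i^{\rm ex}$ are parallel to elements of $\mathcal E_0$.

(b) We have $\mathcal Y_i^{\rm in}\subseteq\mathcal Y_i^{\rm ex}$. For each $y^i\in\mathcal Y_i^{\rm ex}$, some assignment of all vehicles to reachable stations sends $\lfloor y^i_j\rfloor$ or $\lceil y^i_j\rceil$ vehicles to every station $j$.

*Proof.* (a) All constraints of $\mathcal Y_i^{\rm in}$ have 0/1 normals, up to sign. An edge direction therefore spans the kernel of a 0/1 matrix with $m$ columns, and there are finitely many such kernels. A face of a Minkowski sum is a sum of faces of the summands, so each edge of $\mathcal Y_i^{\rm ex}$ is parallel to an edge of the standard simplex.

(b) The points of $\mathcal Y_i^{\rm ex}$ are the station totals of fractional assignments. By the max-flow min-cut theorem, they are the $y^i\in\Delta(N_i)$ with $\sum_{j\in S}y^i_j\le|\bigcup_{j\in S}\mathcal F^i_j|$ for all $S$. These inequalities follow from (2). Imposing the bounds $\lfloor y^i_j\rfloor$ and $\lceil y^i_j\rceil$ on the station totals gives a feasible flow problem with integer data, which has an integer solution. ∎

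The cost (1) is Lipschitz, and the demand at an unreachable station can be assigned any value without affecting the game. Thus every market of [1] lies in $\Theta(\mathcal E_1)$ for suitable bounds, and in $\Theta(\mathcal E_0)$ if the larger sets $\mathcal Y_i^{\rm ex}$ are used. By (b), the driver-level surge pricing of [1, Theorem 4] remains applicable in both cases.

### B. Imbalance indices

For $u\in\mathcal H$, $e\in\mathcal E$ and $t>0$, call $u\to u+te$ a *descent step of length $t$* if $\langle u+te,e\rangle\le0$. Equivalently, the norm $\|\cdot\|$ decreases along the whole segment. A company makes a descent step if it replaces $y^i$ by $y^i+te$ and the resulting change of $\sigma-\hat N$ is a descent step.

**Definition 4 (Imbalance index).** An *index* is a seminorm $\Psi$ on $\mathcal H$ such that every descent step satisfies

$$\Psi(u)\ge\Psi(u+te)+t. \tag{3}$$

Let $\Phi(u)\in[0,\infty]$ be the supremum of the total length of finite sequences of descent steps starting at $u$. Taking a supremum over trajectories is the usual converse Lyapunov construction.

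**Lemma 1.** The function $\Phi$ is positively homogeneous, and it is finite everywhere if and only if $\mathcal E$ is finite. In that case it is the smallest index.

*Proof.* Let $\Pi_eu=\langle u,e\rangle e/\|e\|^2$. The descent steps are the nonzero moves $u\to u-\theta\Pi_eu$ with $e\in\mathcal E$ and $\theta\in[0,1]$. Hence

$$\Phi(u_0)=\sup\sum_{k=1}^T\theta_k\,\ell(\Pi_{e_k}u_{k-1}),\qquad u_k=u_{k-1}-\theta_k\Pi_{e_k}u_{k-1}, \tag{4}$$

where the supremum is over all finite sequences $(e_k,\theta_k)$. Each sum is a seminorm of $u_0$. So $\Phi$ is positively homogeneous, and it is a seminorm if it is finite. Prepending a step to a sequence proves (3) for $\Phi$. Summing (3) along a sequence proves $\Psi\ge\Phi$ for every index $\Psi$.

*Suppose $\mathcal E$ is finite.* The sum in (4) is convex in each $\theta_k$ separately, because all later iterates are affine in $\theta_k$. It therefore suffices to consider $\theta_k\in\{0,1\}$, and we may delete the steps with $\theta_k=0$. The required bound for such products of orthogonal projections is a special case of [12]. We include a proof.

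Let $\mu>0$ be the smallest nonzero distance from a vector $e/\|e\|$, $e\in\mathcal E$, to the span of a subset of $\mathcal E$. We claim that for each $r$ there are $\gamma_r<\infty$ and $\rho_r<1$ such that

$$\sum_k\|u_k-u_{k-1}\|\le\gamma_r\|u_0\|,\qquad \|u_T\|\le\rho_r\|u_0\|$$

whenever $W=\operatorname{span}\{e_1,\dots,e_T\}$ has dimension at most $r$ and $u_0\in W$. The first bound then holds for all $u_0$, since the component orthogonal to $W$ does not affect the steps.

For $r=0$ take $\gamma_0=\rho_0=0$. Now let $\dim W=r\ge1$. Cut the sequence into consecutive shortest blocks whose directions span $W$, followed by a remainder of smaller rank.

Consider a block that starts at $u$, reaches $u'$ before its last step, and ends at $u''$. Let $\hat e$ be its last direction, scaled so that $\|\hat e\|=1$. Its earlier directions span a hyperplane $W'$ of $W$. Write $u=v+v^\perp$ with $v\in W'$ and $v^\perp\perp W'$. By induction, $u'=v'+v^\perp$ with $v'\in W'$ and $\|v'\|\le\rho_{r-1}\|v\|$. Define $\xi\ge0$ by

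$$\xi^2=\|u\|^2-\|u''\|^2=\|v\|^2-\|v'\|^2+\langle\hat e,u'\rangle^2.$$

Then $\|v\|\le\xi(1-\rho_{r-1}^2)^{-1/2}$. Since $W'$ has codimension one in $W$,

$$\mu\|v^\perp\|\le|\langle\hat e,v^\perp\rangle|\le|\langle\hat e,u'\rangle|+\|v'\|\le\xi+\|v\|.$$

Thus $\|u\|\le K\xi$, where $K=(1+\mu^{-1})(1-\rho_{r-1}^2)^{-1/2}+\mu^{-1}$. Each block therefore multiplies the norm by at most

$$\rho_r=\max\{\rho_{r-1},(1-K^{-2})^{1/2}\}<1.$$

The steps of a block, or of the remainder, that starts at $u$ have total norm at most $(\gamma_{r-1}+1)\|u\|$. The claim follows with $\gamma_r=(\gamma_{r-1}+1)/(1-\rho_r)$. Since $\ell$ and $\|\cdot\|$ are equivalent, $\Phi$ is finite.

*Suppose $\mathcal E$ is infinite.* By compactness, it contains pairs $e,e'$ at arbitrarily small angles $\alpha>0$. Start from a unit vector in their plane that is orthogonal to $e$, and take full steps along $e',e,e',\dots$ The norms of the steps sum to

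$$\sum_{k\ge0}\sin\alpha\cos^k\alpha=\cot(\alpha/2).$$

So $\Phi$ is unbounded on the unit sphere and cannot be a finite seminorm. ∎

For the exact sets and diagonal weights, there is an index in closed form. It rests on the classical behavior of the Gini index under equalizing transfers [13]. The link between such transfers and quadratic minimization over polymatroids is due to Fujishige [14].

**Proposition 2.** Let $\mathcal E=\mathcal E_0$, $A_G=\operatorname{diag}(a_1,\dots,a_m)$ and $w_j=1/a_j$. Let $\underline\omega$ and $\overline\omega$ be the least and greatest values of $w_j+w_k$ over $j\neq k$. Then

$$G(u)=\frac1{\underline\omega}\sum_{j<k}w_jw_k\,|a_ju_j-a_ku_k|$$

is an index, and $(\underline\omega/\overline\omega)G\le\Phi\le G$. In particular, equal weights give $\Phi(u)=\frac12\sum_{j<k}|u_j-u_k|$.

*Proof.* Put $\lambda_j=a_ju_j$. During a descent step from station $j$ to station $k$, $\lambda_j$ falls at rate $a_j$, $\lambda_k$ rises at rate $a_k$, and $\lambda_j>\lambda_k$ before the endpoint. Except at finitely many points, the derivative of $\underline\omega G$ along the step is

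$$-(w_j+w_k)-2\sum_{l:\,\lambda_k<\lambda_l<\lambda_j}w_l\ \le\ -\underline\omega. \tag{5}$$

So $G$ is an index, and $\Phi\le G$.

For the lower bound, sort the $\lambda_j$, equalize the adjacent pair with the largest gap, and repeat. The sum in (5) is then empty, so a step of length $t$ lowers $G$ by an amount between $t$ and $t\overline\omega/\underline\omega$. Each $t$ is at least a fixed positive multiple of the current value of $G$. Hence $G$ tends to zero, and the lengths sum to at least $(\underline\omega/\overline\omega)G(u)$. ∎

### C. System optimal pricing policies

Fix a price floor $p_0\ge0$, and put

$$\delta=\overline d-\underline d,\qquad \kappa=\overline d/\underline d,\qquad c=L/\delta,\qquad \phi(s)=(p_0+c)\exp\big((\kappa-1)s\big)-c.$$

**Definition 5 (Index policies).** For an index $\Psi$, the *flat policy* charges every company at every station

$$p(\sigma)=\phi\big(\Psi(\sigma-\hat N)/\nu\big). \tag{6}$$

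The *company-specific policy* charges company $i$ at every station

$$p^i(y)=\phi\Big(\frac1{N_i}\Big[\Psi(\sigma-\hat N)-\min_{z\in\Delta(N_i)}\Psi(z+\sigma^{-i}-\hat N)\Big]\Big). \tag{7}$$

Both policies are blind. The subtracted term in (7) is modeled on Clarke's pivot rule [15].

Let

$$B_i(y^{-i})=\arg\min_{z\in\mathcal Y_i}J_G(z+\sigma^{-i})$$

be the response that the authority would like company $i$ to make. As a projection onto a compact convex set, it is unique and continuous in $y^{-i}$.

**Lemma 2.** Fix a market in $\Theta(\mathcal E)$, a company $i$ and $y^{-i}$. Suppose a continuous function $V:\mathcal Y_i\to\mathbb R$ decreases strictly on every descent step within $\mathcal Y_i$. Then its only minimizer is $B_i(y^{-i})$.

*Proof.* A minimizer exists, so it suffices to find a descent step from each $y^i\ne B_i(y^{-i})$. By the first-order optimality condition, such a point does not minimize the linear function $g(z)=\langle y^i+\sigma^{-i}-\hat N,z\rangle$ over $\mathcal Y_i$. Let $F$ be the face containing $y^i$ in its relative interior.

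If $g$ is not constant on $F$, it is not constant on some edge of $F$. Both orientations of that edge are feasible directions at $y^i$.

If $g$ is constant on $F$, take a vertex $v$ of $F$. It does not minimize $g$, so some edge $[v,v']$ of $\mathcal Y_i$ has $g(v')<g(v)$. Write $y^i=\theta v+(1-\theta)z$ with $\theta\in(0,1]$ and $z\in F$. Then $y^i+\theta(v'-v)\in\mathcal Y_i$.

In both cases some $e\in\mathcal E$ is feasible at $y^i$ and has $g(e)<0$. A short move along $e$ is a descent step. ∎

We can now prove the main result.

**Theorem 1.** Let $\mathcal E$ be finite and let $\Psi$ be any index, for example $\Phi$. Under either (6) or (7), the following hold in every market of $\Theta(\mathcal E)$.

(a) For every $y\in\mathcal Y$ and every $i$, with $\bar y^i=B_i(y^{-i})$,

$$J^i(y)-J^i(\bar y^i,y^{-i})\ge(L-L_i)\,\ell(y^i-\bar y^i). \tag{8}$$

(b) The set of Nash equilibria is exactly $\mathcal Y^*$. In particular, equilibria exist and all have the load vector $\sigma^*$.

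(c) All prices are at least $p_0$. They equal $p_0$ in equilibrium if the target is attainable. Under (7), they never exceed $\phi(\Gamma)$, where $\Gamma=\max_{j,k}\Psi(\mathbf e_k-\mathbf e_j)$.

*Proof.* The arguments of $\phi$ in (6) and (7) are nonnegative, so all prices are at least $p_0\ge0$.

(a) Let company $i$ make a descent step of length $t$. Denote its price before and after the step by $p$ and $p'$, and its total energy demand $(d^i)^Ty^i$ by $E$ and $E'$. Then

$$E\ge\underline dN_i,\qquad E'-E\le\delta t.$$

By (3), the argument of $\phi$ falls by at least $t/N_i$. For (6) this uses $\nu\le N_i$. For (7) it uses the fact that the subtracted term does not depend on $y^i$. Hence

$$p-p'\ge(p'+c)(\kappa-1)t/N_i.$$

Since $(\kappa-1)\underline d=\delta$, the electricity bill falls by

$$pE-p'E'=(p-p')E-p'(E'-E)\ge(p'+c)\delta t-p'\delta t=Lt.$$

The cost $C^i$ rises by at most $L_it$, so $J^i$ falls by at least $(L-L_i)t$. For $0\le\eta<L-L_i$, Lemma 2 therefore applies to

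$$V(z)=J^i(z,y^{-i})-\eta\,\ell(z-\bar y^i).$$

It gives $V(y^i)\ge V(\bar y^i)$. Letting $\eta\uparrow L-L_i$ proves (8).

(b) By (a), $y$ is an equilibrium if and only if $y^i=B_i(y^{-i})$ for all $i$. This means

$$\langle\sigma-\hat N,z^i-y^i\rangle\ge0\quad\text{for all } i \text{ and all } z^i\in\mathcal Y_i.$$

Because $\mathcal Y$ is a product, this is the first-order condition for minimizing the convex function $J_G$ over $\mathcal Y$.

(c) At $\sigma=\hat N$, both arguments of $\phi$ vanish. Also $\Psi\le\Gamma\ell$ on $\mathcal H$, and $\ell(y^i-z)\le N_i$ for $z\in\Delta(N_i)$. By the triangle inequality, the bracket in (7) is at most $\Gamma N_i$. ∎

**Remark 1.** Under the policies of [1], $J^i-J_G$ does not depend on $y^i$, so the best responses are also the maps $B_i$. The single price (6) thus reproduces every best response of that mechanism without using $D_i$ or $f_i$.

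**Remark 2.** The equilibrium profile is claimed to be unique in [1, Theorem 2], but it need not be. Take two companies with ten vehicles each, two stations that every vehicle can reach, and $\hat N=(10,10)$. For every $s\in[1,9]$, the profile $y^1=(s,10-s)$, $y^2=(10-s,s)$ satisfies (2) and minimizes $J_G$. It is therefore an equilibrium. The proof in [1] tests definiteness on feasible points, whereas uniqueness requires it on their differences. Lemma 3 below shows that no blind policy that weakly implements the optimum can remove this kind of multiplicity.

### D. Decentralized computation of a Nash equilibrium

A company can compute its best response from its own allocation, its feasible set and the broadcast loads.

**Proposition 3.** In the setting of Theorem 1, start from any $y_0\in\mathcal Y$. Let the companies play best responses one at a time, each infinitely often. Then $y_k$ converges to a point of $\mathcal Y^*$, and

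$$\sum_{k\ge0}\sum_i\ell(y^i_{k+1}-y^i_k)\le\Phi(\sigma_0-\hat N).$$

*Proof.* Apply Lemma 2 to $V(z)=\Phi(z+\sigma^{-i}-\hat N)-\eta\,\ell(z-B_i(y^{-i}))$ with $0\le\eta<1$, and let $\eta\uparrow1$. This shows that each best response lowers $\Phi$ by at least the distance moved. Summing gives the bound, so $(y_k)$ converges. For each $i$, the identity $y^i_{k+1}=B_i(y^{-i}_k)$ holds infinitely often and passes to the limit. ∎

### E. Robustness analysis

Uncertainty in $D_i$ and $f_i$ causes no loss as long as the market stays in $\Theta(\mathcal E)$. The loss from inexact play is at most linear in the companies' error.

**Proposition 4.** In the setting of Theorem 1, let $\alpha=\max_{j,k}\|\mathbf e_k-\mathbf e_j\|$ and $R=\max_{\sigma\in\Delta(N)}\|\sigma-\hat N\|$. Every $\varepsilon$-Nash equilibrium satisfies

$$J_G(\sigma)-J_G(\sigma^*)\le\frac{\alpha(|\mathcal C|R+\alpha N)}{L-\max_iL_i}\,\varepsilon .$$

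*Proof.* Put $u=\sigma-\hat N$, $\bar y^i=B_i(y^{-i})$ and $v^i=\bar y^i-y^i$. By (8), $\|v^i\|\le\alpha\varepsilon/(L-L_i)$. For $y^*\in\mathcal Y^*$, optimality of $\bar y^i$ gives $\langle u+v^i,\bar y^i-y^{i*}\rangle\le0$. Hence

$$\langle u,y^i-y^{i*}\rangle\le-\langle u,v^i\rangle-\langle v^i,\bar y^i-y^{i*}\rangle\le\|v^i\|(R+\alpha N_i).$$

Sum over $i$ and use $J_G(\sigma)-J_G(\sigma^*)\le\langle u,\sigma-\sigma^*\rangle$. ∎

## IV. Upper-level control – limits of blind pricing

The results of this section concern policies that work on the whole class $\Theta(\mathcal E)$. No continuity of prices is assumed. All three theorems use the following observation.

**Lemma 3.** Suppose a blind policy weakly implements the optimum.

(a) In every market of $\Theta(\mathcal E)$, every point of $\mathcal Y^*$ is a Nash equilibrium.

(b) Take any fleet sizes, demands and costs allowed by Definition 1, and any $y\in\prod_k\Delta(N_k)$. No descent step of company $i$ within $\Delta(N_i)$ increases $J^i$.

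*Proof.* (a) Given $y\in\mathcal Y^*$ and $i$, replace $\mathcal Y_k$ by $\{y^k\}$ for all $k\ne i$. The price functions do not change. In the new market $y$ is the only optimum, so it is an equilibrium. Company $i$ has the same deviations in both markets, so none is profitable.

(b) Freeze the other companies in the same way, and let $\mathcal Y_i$ be the segment traversed by the step. Its endpoint is the only optimum, and hence an equilibrium. ∎

### A. Necessity of finitely many directions

**Theorem 2.** If all entries of $\hat N$ are positive, the following are equivalent.

1. The set $\mathcal E$ is finite.
2. Some nonnegative flat policy implements the optimum.
3. Some nonnegative blind policy weakly implements the optimum.

*Proof.* Theorem 1 gives 1 ⇒ 2, and 2 ⇒ 3 is immediate. Assume 3, and fix any allowed fleet sizes. Put $y^k=(N_k/N)\hat N$ for $k\ne1$ and $y^1=(N_1/N)\hat N+u$. Let $u$ range over a $\|\cdot\|$-ball around $0$ in $\mathcal H$ that is small enough to keep $y^1\ge0$. Descent steps stay in this ball. Take $d^1=\underline d\mathbf 1$, and let $b(u)\ge0$ be the electricity bill of company 1.

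Fix $0<L'<L$. For a descent step of length $t$ along $e$, choose

$$C^1(y)=L'\sum_{j:\,e_j>0}y^1_j. \tag{9}$$

This cost is $L'$-Lipschitz and rises by $L't$ during the step. Lemma 3(b) gives $b(u)\ge b(u+te)+L't$. The function $b$ does not depend on $C^1$, so summing along sequences of steps gives $b(u)\ge L'\Phi(u)$. Thus $\Phi$ is finite on the ball, and everywhere by homogeneity. By Lemma 1, $\mathcal E$ is finite. ∎

In particular, for $m\ge3$ and a positive target, Theorem 1 cannot be extended to arbitrary private polytopes.

### B. The lowest flat price

**Theorem 3.** Let $\mathcal E$ be finite. Let $\mathcal K=\{\hat N+u:u\in\mathcal H,\ \|u\|\le r\}$, and suppose every $\sigma\in\mathcal K$ has all entries at least $\nu$. If a flat policy $p\ge p_0$ weakly implements the optimum, then

$$p(\sigma)\ge\phi\big(\Phi(\sigma-\hat N)/\nu\big)\quad\text{for all }\sigma\in\mathcal K.$$

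Thus (6) with $\Psi=\Phi$ is pointwise the lowest such policy on $\mathcal K$.

*Proof.* Consider a descent step from $\sigma\in\mathcal K$ to $\sigma'=\sigma+te$ with $t\le\nu$. Let $e^-\in\Delta(1)$ be the negative part of $e$. Take two companies with $y^1=\nu e^-$ and $y^2=\sigma-y^1\ge0$. Their sizes are $\nu$ and $N-\nu\ge\nu$, and $y^1+te\ge0$.

Give company 1 the cost (9). Set $d^1_j=\overline d$ where $e_j>0$ and $d^1_j=\underline d$ elsewhere. Lemma 3(b) yields

$$L't+(\underline d\nu+\delta t)\,p(\sigma')\le\underline d\nu\,p(\sigma).$$

Put $\beta=(\kappa-1)/\nu$ and let $L'\uparrow L$. Then

$$p(\sigma)+c\ge(1+\beta t)\,(p(\sigma')+c).$$

A descent step of any length $t$ can be cut into arbitrarily many equal descent steps, so the factor can be replaced by $\exp(\beta t)$. A sequence of descent steps from $\sigma$ stays in $\mathcal K$. If its total length is $\Lambda$, we obtain $p(\sigma)+c\ge(p_0+c)\exp(\beta\Lambda)$. Taking the supremum over sequences proves the claim. ∎

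### C. The cost of anonymity

The flat price can be large when a very small company is allowed and the target is far from attainable. Letting prices vary between stations does not prevent this.

**Theorem 4.** Let $m\ge3$, $A_G=I$, $\mathcal E\supseteq\mathcal E_0$, $\hat N\ge0$ and $h=\min\{\hat N_1,\hat N_2,\hat N_3\}\ge\nu$. If an anonymous policy with all prices at least $p_0>0$ weakly implements the optimum, then

$$\sup_{\sigma\in\Delta(N)}\max_jp_j(\sigma)\ge p_0\exp\Big(\frac{(\kappa-1)h}{4\nu}-\frac52\Big).$$

*Proof.* Put $\beta=(\kappa-1)/\nu$ and $P=p_1+p_2$. In each use of Lemma 3(b) below, the moving company has $C^i=0$, and a second company holds all remaining vehicles.

Suppose $\sigma\in\Delta(N)$ has $\sigma_1,\sigma_2\ge h$. Consider a descent step $\sigma\to\tilde\sigma$ that moves $\tau<h$ vehicles from a station $q\in\{1,2\}$ to another station. For $l\in\{1,2\}$, let the step be made by a company with equal demands at all stations and allocation $(h-\tau)\mathbf e_l+\tau\mathbf e_q$. Dropping the nonnegative payment for the moved vehicles at their destination gives

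$$p_l(\tilde\sigma)\le p_l(\sigma)+\frac{\tau}{h-\tau}\,p_q(\sigma). \tag{10}$$

Define $\sigma(s)=\hat N+s(\mathbf e_1+\mathbf e_2-2\mathbf e_3)$. Let $0<t\le\nu$ and $2t\le s\le h/2$, and write $\sigma''=\sigma(s-t)$. Label $\{j,k\}=\{1,2\}$ so that $p_k(\sigma'')\ge p_j(\sigma'')$.

From $\sigma(s)$, move $2t$ vehicles from $k$ to $3$, reaching $\sigma'$. Then move $t$ vehicles from $j$ to $k$, reaching $\sigma''$. Both moves are descent steps. All loads stay nonnegative, and those at stations 1 and 2 stay at least $h$.

For the first move, summing (10) over $l=1,2$ gives

$$P(\sigma')\le\Big(1+\frac{4t}{h-2t}\Big)P(\sigma(s)). \tag{11}$$

For the second move, use a company with allocation $\nu\mathbf e_j$ and demands $d_j=\underline d$, $d_k=\overline d$. Lemma 3(b) gives

$$(\nu-t)p_j(\sigma'')+\kappa t\,p_k(\sigma'')\le\nu\,p_j(\sigma').$$

By the choice of labels, $p_j(\sigma'')+\frac12\beta tP(\sigma'')\le p_j(\sigma')$. Adding (10) for the same move, with $l=k$, yields

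$$\Big(1+\frac{\beta t}2\Big)P(\sigma'')\le\Big(1+\frac t{h-t}\Big)P(\sigma'). \tag{12}$$

Take $t=h/(2K)$ with $K$ large, and apply (11) and (12) for $s=Kt,(K-1)t,\dots,2t$. Since $P\ge2p_0$,

$$P(\sigma(h/2))\ge2p_0\left[\frac{1+\beta t/2}{\big(1+\frac t{h-t}\big)\big(1+\frac{4t}{h-2t}\big)}\right]^{K-1}.$$

As $K\to\infty$, the right-hand side tends to $2p_0\exp(\beta h/4-1/2-2)$. ∎

To compare the bounds, take $\mathcal E=\mathcal E_0$, $A_G=I$ and a uniform target. Then $h=N/m$, and Proposition 2 gives $\Gamma=m-1$ for $\Psi=\Phi$. The flat price is at most $\phi((m-1)N/\nu)$. For fixed $m\ge3$, $p_0>0$, $L$, $\underline d$ and $\overline d$, the logarithm of the least possible anonymous price cap is therefore of exact order $N/\nu$ as $N/\nu\to\infty$. The company-specific policy (7) needs only the cap $\phi(m-1)$.

## V. Case study

The following example can be checked by hand. Two companies have 150 vehicles each. There are three stations with equal capacities, and $A_G=I$, $\hat N=(100,100,100)$ and $Q=0.1I$. We use the exact admissible sets.

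The authority knows that energy demands lie in $[40,50]$ and that revenues per vehicle differ between stations by less than 55. Marginal queuing costs in (1) differ between stations by at most $0.1(300+150)=45$, so $L=100$ is valid. With $\nu=150$, $p_0=3$ and $\Psi=\Phi$, policy (6) is

$$p(\sigma)=13\exp\Big(\frac{|\sigma_1-\sigma_2|+|\sigma_1-\sigma_3|+|\sigma_2-\sigma_3|}{1200}\Big)-10.$$

If the target is attainable, every equilibrium attains it and the price is 3.

Suppose instead that all vehicles can reach stations 1 and 2, but only 40 per company can reach station 3. The authority need not know this. Every equilibrium has the optimal loads $(110,110,80)$, and the price is $13\exp(0.05)-10\approx3.67$.

Now suppose that the authority also overestimates each company's revenue at station 1 by 20 per vehicle, with the true values still within the bounds. Under the policies of [1], on the same admissible sets, the game has potential $J_G(\sigma)+20\sigma_1$ and equilibrium loads $(100,120,80)$. The outcome under (6) is unchanged.

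## VI. Conclusion

The upper-level optimum of [1] can be implemented exactly with one common price, using bounds on the private costs in place of their values. Over the class of markets considered here, and for a positive target, this is possible precisely when the set of allowed edge directions is finite. Under the assumptions of Theorem 4, anonymity forces a price range exponential in $N/\nu$, which a company-specific normalization removes.

As in [1], the analysis concerns pure equilibria of a static game with divisible fleets, in which companies anticipate their effect on prices. Open questions include coupling constraints, nonquadratic objectives, and closed-form indices beyond the case of Proposition 2.
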